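# Bisecting K-means with Lloyd's Algorithm and the Limits of the Euclidean Revenue Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Hierarchical-Revenue objective of Wang and Moseley for hierarchical clustering in Euclidean space. Bisecting $k$-means is a constant approximation for this objective if every split is an optimal $2$-means solution. Such splits are NP-hard to find, so implementations use Lloyd's algorithm with $k$-means++ seeding.

The paper shows that the guarantee does not survive this substitution. On $n$ points the approximation ratio becomes $n^{-1/2+o(1)}$, however many restarts are used at each split. The exponent is established by a construction and a matching guarantee.

The paper also settles the other three algorithms in Wang and Moseley's experiments. Average-linkage is a constant approximation, single-linkage has ratio $\Theta(n^{-1/3})$, and random partitioning has ratio $\Theta(\log n/n)$. Thus, on an objective designed to explain bisecting $k$-means, the practical form of that algorithm is worse in the worst case than both linkage algorithms.

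## 1 Introduction

A hierarchical clustering of a point set is a binary tree whose leaves are the points. Each internal node splits a cluster in two. **Agglomerative algorithms**, such as average-linkage and single-linkage, build the tree by merging clusters. **Divisive algorithms**, such as bisecting $k$-means, build it from the root.

**Objective Functions:** Dasgupta (2016) began the study of global objectives for such trees. Average-linkage approximates the related objectives of Moseley and Wang (2017) and Cohen-Addad et al. (2019), while bisecting $k$-means can be far from optimal for the first of these.

Wang and Moseley (2020) therefore proposed the *Hierarchical-Revenue* objective. A pair of points earns full revenue if, when it is split, both points are at least as close to their own centroids as to each other. They proved that bisecting $k$-means is a $\frac1{35}$-approximation, and that random partitioning has ratio $O(n^{-\epsilon})$ for some $\epsilon>0$. They compared these algorithms experimentally with average-linkage and single-linkage, and asked how other algorithms perform for the objective.

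**Divisive Algorithms in Practice:** Their theorem assumes optimal $2$-means splits, which are NP-hard to compute (Aloise et al. 2009). Their experiments instead use Lloyd's algorithm seeded by $k$-means++. It is natural to expect the theorem to carry over, since $k$-means++ is a constant approximation for $2$-means in expectation (Arthur and Vassilvitskii 2007). Whether it does is the main question of this paper.

**Results:** The worst-case ratios are as follows.

| Algorithm | Wang and Moseley (2020) | This paper |
|---|---|---|
| Average-linkage | experiments only | at least $\frac1{100}$ |
| Single-linkage | experiments only | $\Theta(n^{-1/3})$ |
| Bisecting $k$-means with $k$-means++ and Lloyd | $\frac1{35}$ if splits are optimal instead | $\Omega(n^{-1/2})$, and at most $n^{-1/2}2^{O(\sqrt{\log n})}$ |
| Random | $O(n^{-\epsilon})$ | $\Theta(\log n/n)$ |

- The third row is the main result. Both bounds hold uniformly over the number of restarts, which may depend on $n$ arbitrarily.
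- Scikit-learn uses a greedy form of $k$-means++ that draws $\ell$ candidates for the second seed. For every fixed $\ell$, its ratio is $O(n^{-1/(\ell+2)}\log n)$. We do not determine the exact exponent for this variant.
- Of these four algorithms, only average-linkage is a constant approximation. Up to constant factors, the objective does not separate it from exact bisecting $k$-means.

These are worst-case statements in exact arithmetic. The hard inputs for the main result have dimension $n^{1/2+o(1)}$ and many distance scales, so they do not conflict with the good performance observed on real data.

**Other Related Work:** Inputs on which $k$-means++ or Lloyd's algorithm finds a poor flat clustering were given by Bhattacharya, Jaiswal, and Ailon (2014) and Awasthi et al. (2015). Bhattacharya et al. (2020) and Grunau et al. (2023) treat greedy seeding. Those constructions use many centers, whereas here $k=2$.

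Steering Lloyd's algorithm with gadgets is an idea from the running-time lower bounds of Arthur and Vassilvitskii (2006) and Vattani (2011). The use of a few distant points to destroy the revenue of a dense group appears in Wang and Moseley's example for Random. We know of no earlier worst-case bound on this objective for Lloyd's algorithm or for a linkage algorithm.

## 2 Preliminaries

**Problem Input:** The input is a finite multiset $V$ in Euclidean space with distance $d$. The centroid of $S$ is $\rho(S)$.

**The Objective:** If a split $S\to(A,B)$ separates $i\in A$ from $j\in B$, then
$$rev(i,j)=\min\Big\{\frac{d(i,j)}{\delta(i,j)},1\Big\},\qquad \delta(i,j)=\max\{d(i,\rho(A)),d(j,\rho(B))\},$$
with revenue $1$ when $\delta(i,j)=0$. Let $rev(A,B)$ be the sum over these pairs, and let $\theta(A,B)=rev(A,B)/(|A||B|)$. The revenue of a tree is the sum over its splits.

The *ratio* of an algorithm is the infimum of its expected revenue divided by the optimum, over inputs with between $2$ and $n$ points. The optimum is always $\Theta(|V|^2)$, by Wang and Moseley's theorem or by Theorem 5.1 below.

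**The Algorithm:** A *run* on a cluster $S$ picks a first seed $x\in S$ uniformly, and a second seed $y\in S$ with probability proportional to $d^2(x,y)$. The seeds are the initial centers. Each *round* assigns every point to the nearer center, with ties going to the first center, and then moves the centers to the centroids of the two parts.

It is standard that both parts stay nonempty and that the run ends in a *stable* split, in which no point is strictly nearer to the other part's centroid. The $2$-means cost of a split equals the $1$-means cost of $S$ minus the *gain*
$$G(A,B)=\frac{|A||B|}{|A|+|B|}\,d^2(\rho(A),\rho(B)).$$
Hence the gain never decreases during a run.

The algorithm $\mathrm{Lloyd}(t)$ makes $t$ independent runs, keeps a split of largest gain, and recurses on both parts. A cluster of coincident points is split arbitrarily. In the *$\ell$-candidate variant*, each run draws $y$ independently $\ell$ times and keeps the draw with the lowest seeding cost.

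**Splits with Low Revenue:** The following lemma says that most points of a low-revenue split lie in a small ball, far from at least one centroid.

**Lemma 2.1.** *If $\theta=\theta(A,B)<\frac14$, there is a point $z$ such that $r=\max\{d(z,\rho(A)),d(z,\rho(B))\}$ is positive and*
$$\sum_{x\in X}\min\{1,d(x,z)/r\}\le4\theta|X|\qquad\text{for }X=A\text{ and for }X=B.$$

*Proof.* The function $r(x)=\max\{d(x,\rho(A)),d(x,\rho(B))\}$ is $1$-Lipschitz. Choose $z\in A$ whose average revenue with $B$ is at most $\theta$. For $i\in A$ and $j\in B$, put $\lambda=rev(z,j)+rev(i,j)$. The average of $\lambda$ is at most $2\theta<\frac12$.

Suppose $\lambda<\frac12$, and let $M=\max\{r(z),r(i),r(j)\}$. Then $M>0$ and $d(z,j)+d(j,i)\le\lambda M$. So $M\le r+\lambda M$, which gives $M\le2r$ and in particular $r>0$. Both $d(z,i)$ and $d(z,j)$ are therefore at most $2\lambda r$.

It follows that for every pair, whatever its value of $\lambda$, both $\min\{1,d(z,i)/r\}$ and $\min\{1,d(z,j)/r\}$ are at most $2\lambda$. Now average over the pairs. ∎

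## 3 Lloyd's Algorithm Poorly Approximates the Revenue Objective

This section proves the main theorem.

**Theorem 3.1.** *For all $n$ and $t$, the ratio of $\mathrm{Lloyd}(t)$ is at most $n^{-1/2}2^{O(\sqrt{\log n})}$. For fixed $\ell$, the ratio of the $\ell$-candidate variant is $O(n^{-1/(\ell+2)}\log n)$. The constants do not depend on $t$.*

The plan is to place two tiny copies of an instance next to each other and surround them with a few extra points. The extra points lead the algorithm to separate the copies while both centroids are far away.

### 3.1 Constructing the Input Point Set

A *gadget* consists of a multiset $\Gamma$ of points of norm at least $1$ in a subspace $E$, a unit vector $w\in E$, and a number $0<\eta\le\frac1{10}$. Let $V$ have $N/2$ points and centroid $0$, and place it in a subspace orthogonal to $E$. Define
$$Z_+=\eta w+\varepsilon V,\qquad Z_-=-\eta w+\varepsilon V,\qquad V'=Z_+\cup Z_-\cup\Gamma .$$
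Here $\varepsilon>0$ is always small enough that the points of $\varepsilon V$ have norm at most $\eta/2$. The $N$ points of the *copies* $Z_\pm$ are called *heavy*.

A run can divide a copy only if both its seeds are heavy. To see this, note that two centers in $E$ treat all points of a copy alike, ties included. If exactly one seed is heavy, all heavy points join it. Finally, if a round divides no copy, then the next two centers lie in $E$.

**Definition 3.1.** For $\beta\le1$, a gadget is a *$\beta$-trap* for $N$ if $|\Gamma|\le\beta N$ and the following holds for all such $V$ and $\varepsilon$. With probability at least $1-\beta$, the first split that separates two heavy points puts $Z_+$ and $Z_-$ on opposite sides, and every pair in $Z_+\times Z_-$ earns at most $\beta$.

**Lemma 3.2.** *Suppose a $\beta(N)$-trap exists for every even $N\ge N_0$, where $\sqrt N\beta(N)$ is nondecreasing and at least $1$. Then the ratio is $O(\beta(n))$, with a constant depending only on $N_0$.*

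*Proof.* Let $f$ denote expected revenue. We first show that, for small $\varepsilon$,
$$f(V')\le2f(V)+4\beta N^2. \tag{1}$$

Consider a cluster consisting of one copy and at least one gadget point. The probability that a run on it has two heavy seeds tends to $0$ with $\varepsilon$. Every split that keeps the copy whole removes a gadget point from its cluster. So for small $\varepsilon$, with probability at least $1-2\beta$, the trap works and both copies later become clusters of the tree.

The algorithm is invariant under scaling and translation, so its expected revenue below such a cluster is $f(V)$. Pairs involving $\Gamma$ earn at most $2\beta N^2$. Pairs in $Z_+\times Z_-$ earn at most $\beta N^2/4$ if the trap works. Failures add at most $\beta N^2$ in expectation. This proves (1).

Now iterate from any instance with $N_0$ points, recentering each time. The sizes satisfy $2n_j\le n_{j+1}\le4n_j$. Stop at the last size $n_J\le n$. By (1), the step with $N=2n_j$ increases the expected revenue per point by at most
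$$4N\beta(N)\le4\sqrt{Nn}\,\beta(n).$$
These increments sum to $O(n\beta(n))$. Hence the expected revenue is $O(n^2\beta(n))$, while the optimum is $\Omega(n^2)$. ∎

### 3.2 A Trap for Many Restarts

If the algorithm makes many runs, some run draws both seeds from $\Gamma$. A symmetric gadget then suffices.

**Lemma 3.3.** *Let $m$ be even, with*
$$\sqrt{20N}\le m\le \frac N{1000}\qquad\text{and}\qquad \frac{tm}2\Big(\frac m{12N}\Big)^{\ell+1}\ge\ln N.$$
*Let $w,e_1,\dots,e_m$ be orthonormal. For small enough $\eta$, the set $\Gamma=\{2e_i\pm w:i\le m\}$ is a $\frac{2m}N$-trap for the $\ell$-candidate variant.*

The proof is in Appendix A. Taking $m\approx N^{1-1/(\ell+2)}\ln N$ works for every $t$, and gives the second claim of Theorem 3.1. For $\ell=1$ and $t\ge\sqrt N$, we may take $m\approx\sqrt N\ln N$.

### 3.3 A Trap for Few Restarts

Now let $t\le\sqrt N$. Runs with two gadget seeds are too rare to rely on, so this trap is entered from a heavy seed and a single gadget seed. All asymptotics are for $N\to\infty$. Set
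$$q=\lceil\sqrt{\log_2N}\rceil,\qquad H=100^q,\qquad \eta=H^2/\sqrt N,\qquad s=N^{1/4}.$$
Let $m$ be the least even integer that is at least $H\sqrt N$, and let $R=N/m$. Then $H=N^{o(1)}$ exceeds every fixed power of $\log N$, and $\sqrt N/2\le HR\le\sqrt N$.

For $k\in\mathbb Z_m$, let $|k|$ be the cyclic distance from $k$ to $0$. Choose unit vectors $x_j$, $j\in\mathbb Z_m$, with
$$\langle x_i,x_j\rangle=K(i-j),\qquad K(k)=\frac2{2+|k|}.$$
Such vectors exist. An even cycle embeds isometrically in a Hamming cube, so for $\lambda\in[0,1]$ the matrix $(\lambda^{|i-j|})$ is a principal submatrix of a tensor power of $\left(\begin{smallmatrix}1&\lambda\\ \lambda&1\end{smallmatrix}\right)$. It is therefore positive semidefinite, and $K(k)=\int_0^12\lambda^{|k|+1}d\lambda$.

Let $X=\sum_jx_j$. The value $\langle x_j,X\rangle=O(\log m)$ does not depend on $j$, and hence $s\|X\|=o(m)$.

Take orthonormal vectors $u,w,e_1,\dots,e_m$, all orthogonal to the $x_j$. The gadget has three kinds of points.

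- **Towers.** There are $m$ towers of $q$ points each. Level $1$ of tower $i$ is the *anchor* $R(100e_i-u+10\sigma_iw)$, whose *sign* is $\sigma_i=(-1)^i$. Level $k\ge2$ is the point $100^kRe_i$.
- **Decoys.** These are the $m$ points $y_j=\frac65u+sx_j$.
- **Triggers.** These are $m$ points located at $\frac25u+\tau w$. The number $\tau=\frac65-o(1)$ is chosen so that the centroid of all decoys and triggers, $\frac45u+\frac\tau2w+\frac{s}{2m}X$, has norm exactly $1$.

The anchors hold the centroid of the large part near $-u$, and the higher levels protect the anchors from removal. A run seeded at a decoy gradually collects the other decoys, and then the triggers. At that moment both centroids have norm almost exactly $1$, and their bisector passes between the copies.

**Definition 3.2.** A *state* is a cluster that contains all heavy points, decoys and triggers, and exactly the levels $1,\dots,h_i$ of each tower $i$. Every *height* $h_i$ must be at least $2$, and at least half of the heights must equal $q$.

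A run on a state is a *tower run* if exactly one seed is in a tower. It is a *decoy run* if one seed is heavy and the other is a decoy. Otherwise it is *stray*.

The next three lemmas are proved in Appendix B.

**Lemma 3.4.** *A tower run splits off only the highest point of the seeded tower. Its gain is at most $2N$.*

**Lemma 3.5.** *A decoy run puts $Z_+$ and $Z_-$ on opposite sides. Its gain is $(100+o(1))N$, and every pair in $Z_+\times Z_-$ earns at most $\eta$.*

**Lemma 3.6.** *On any state, a run is:*

1. *a decoy run with probability $\Omega(N^{-1/2})$;*
2. *a tower run for a given tower of height $h$ with probability $O(100^{-2(q-h)}/m)$;*
3. *stray with probability at most $H^5/N$.*

**Lemma 3.7.** *For large $N$ and $t\le\sqrt N$, the gadget is an $(H^7/\sqrt N)$-trap for $\mathrm{Lloyd}(t)$.*

*Proof.* Both $|\Gamma|/N=(q+2)m/N$ and $\eta$ are at most $H^7/\sqrt N$. Follow the cluster containing the heavy points for as long as it is a state, and number its runs consecutively. Let $T=\lceil\sqrt N\ln^2N\rceil=o(m)$. There are three bad events.

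- One of the first $T+t$ runs is stray. This has probability at most $H^6/\sqrt N$.
- The first $T$ runs all take place and none is a decoy run. This has probability $e^{-\Omega(\ln^2N)}$.
- Among the first $T$ runs, some tower receives tower runs at each of the heights $q,q-1,\dots,2$. A union bound over the tower and the times of these runs bounds the probability by
$$m\prod_{j=0}^{q-2}O\big(100^{-2j}T/m\big)\le m\cdot100^{-(q-1)(q-2)}\le1/N.$$

Suppose none of these occurs. Until a decoy run is made, each split removes the highest point of one tower. During the first $T$ runs, fewer than $m/2$ points are removed and no height falls to $1$, so the cluster remains a state.

Some split therefore has a decoy run among its $t$ runs, and has no stray run. By Lemmas 3.4 and 3.5, the algorithm keeps the result of a decoy run. ∎

*Proof of Theorem 3.1.* For each large even $N$, use Lemma 3.3 if $t\ge\sqrt N$, and Lemma 3.7 otherwise. Either way there is an $(H^7/\sqrt N)$-trap, and Lemma 3.2 gives the first claim. The second was shown in Section 3.2. ∎

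## 4 The Exponent One Half is Tight

This section shows that no input is substantially worse.

**Theorem 4.1.** *For every $t$ and every input with $n\ge2$ points, $\mathrm{Lloyd}(t)$ has expected revenue $\Omega(n^{3/2})$. The constant is absolute.*

The analysis considers one split at a time. Fix a cluster $S$ of $N$ points, not all coincident. Let $b$ be the size of the smaller side of the split chosen by the algorithm.

**Lemma 4.2.** *Every stable split of $S$ has revenue at least $N/4$.*

*Proof.* Let $A$ be the larger side. For $i\in A$, let $j$ be the point of $B$ farthest from $i$. Stability and convexity give $d(i,\rho(A))\le d(i,\rho(B))\le d(i,j)$. Hence $d(j,\rho(B))\le2d(i,j)$, and $rev(i,j)\ge\frac12$. ∎

Put $D=\sqrt N/400$. Call a split *poor* if it is stable and $\theta\le D/(4N)$. The main lemma says that the algorithm rarely chooses a poor split with two large sides.

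**Lemma 4.3.** $\mathbb E[\,b\cdot\mathbf 1\{\text{the chosen split is poor}\}]\le\sqrt N/10$.

*Proof.* We may assume that a poor split exists. Apply Lemma 2.1 to each poor split, and take the one with the largest $r$. Translate and scale so that its $z$ is $0$ and its $r$ is $1$. Every poor split then has centroids at distance at most $2$, and so has gain at most $N$.

We have $\sum_{p\in S}\min\{1,\|p\|\}\le D$, and each side of the selected split contains a point of norm at most $\frac14$. One of its centroids has norm $1$, so stability forces the other to have norm at least $\frac12$. The average norm $\mu$ of the points of $S$ is therefore at least $\frac12$. For $F=\{p\in S:\|p\|>1\}$, it follows that
$$\sum_{p\in F}(\|p\|-1)\ge N\mu-D\ge N\mu/2,\qquad 1\le|F|\le D.$$

*The seeds.* If $x\notin F$, Cauchy–Schwarz gives $\sum_pd^2(x,p)\ge N^2\mu^2/(4D)$. For $k\ge D$, call a run *$k$-wide* if its seeds satisfy $x\notin F$ and $d(x,y)\ge100\mu\sqrt k$. A run fails to be $k$-wide with probability at most
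$$\frac DN+\frac{4D}{N^2\mu^2}\big(4N+10^4D\mu^2k\big)\le\frac{65D}N+\frac k{4N}. \tag{2}$$

*The rounds.* We claim that in a $k$-wide run, the part $B$ of the second center always lies in $F$, and the gain is at least $1000\mu^2k$. Note that $B\subseteq F$ implies $|A|\ge N/2$, and so $\|\rho(A)\|\le2\mu$.

Let $L=d(x,y)$. In the first round, every point of $B$ lies at least $L/2$ beyond $x$ in the direction of $y$. So $B\subseteq F$, and the centroids are at distance at least $L/2-4\mu\ge0.46L$. The gain is at least $L^2/10\ge1000\mu^2k$, and it never decreases.

Whenever $B\subseteq F$, the gain is at most $D\cdot d^2(\rho(A),\rho(B))$. The centroids are thus at distance at least $31\mu$. Points outside $F$ are within $4\mu$ of $\rho(A)$, so they remain in $A$. This proves the claim.

*The restarts.* By (2) with $k=D$, a run ends with both sides larger than $D$ with probability at most $66D/N$. By (2) with $k=N$, it ends with gain at most $N$ with probability at most $\frac12$.

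If the chosen split is poor and $b>D$, then some run has the first outcome and all other runs have the second. This has probability at most $t\,2^{1-t}\cdot66D/N\le66D/N$. The expectation in the lemma is therefore at most $D+33D\le\sqrt N/10$. ∎

*Proof of Theorem 4.1.* A stable split that is not poor earns at least $b\sqrt N/3200$. Lemmas 4.3 and 4.2 give
$$\sqrt N\,\mathbb E[b]\le3200\,\mathbb E[rev(A,B)]+N/10\le3201\,\mathbb E[rev(A,B)].$$
The resulting inequality also holds for coincident points, where every pair earns $1$. Moreover,
$$N^{3/2}-|A|^{3/2}-|B|^{3/2}\le\tfrac32\sqrt N\,b.$$
Summed over the tree, the left side telescopes to $n^{3/2}-n$. Taking expectations proves the theorem. ∎

## 5 Average-Linkage Approximates the Revenue Objective

Average-linkage repeatedly merges the two clusters $C,C'$ with the smallest average pairwise distance $\bar d(C,C')$. The proof below shows that it cannot drag a centroid away from a dense group while another part of that group is waiting to be merged.

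**Theorem 5.1.** *Every merge $(A,B)$ of average-linkage has $\theta(A,B)\ge\frac1{100}$. Hence average-linkage is a $\frac1{100}$-approximation.*

*Proof.* Suppose $\theta<\frac1{100}$, and take $z$ and $r$ from Lemma 2.1. Call $x$ *far* if $d(x,z)>r$, and let $e(x)=\max\{0,d(x,z)-r\}$. For a cluster $C$, let $p(C)$ be its fraction of far points and $e(C)$ its average of $e$. Then $p(A),p(B)\le4\theta<\frac1{25}$.

We claim that every cluster $C$ formed inside $A$ or inside $B$ satisfies
$$p(C)\le\tfrac14\quad\Longrightarrow\quad e(C)\le24\,r\,p(C). \tag{3}$$
This holds for singletons. Proceed by induction over the merges.

Say $C,C'\subseteq A$ are merged, with $p(C)\le p(C')$ and $p(C\cup C')\le\frac14$. Both $e$ and $p$ are averages, so it suffices to prove the conclusion of (3) for each of $C$ and $C'$. Induction gives it for $C$, and also for $C'$ unless $p(C')>\frac14$. Assume the latter.

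At this time $B$ is a union of current clusters. One of them, $Q$, has $p(Q)\le4\theta$, so $e(Q)\le r$ by induction. The greedy choice and the triangle inequality give
$$\bar d(C,C')\le\bar d(C,Q)\le2r+e(C)+e(Q)\le3r+e(C).$$
On the other hand, $d(x,y)\ge e(y)$ whenever $x$ is not far. Therefore
$$\bar d(C,C')\ge(1-p(C))\,e(C')+(1-p(C'))\,e(C).$$
Combining these bounds with $e(C)\le6r$ and $p(C')>\frac14$ yields
$$\tfrac34e(C')\le3r+6r\,p(C')\le18\,r\,p(C').$$
This proves (3).

For $X\in\{A,B\}$, convexity, Lemma 2.1 and (3) now give
$$d(z,\rho(X))\le4\theta r+e(X)\le100\,\theta r<r.$$
This contradicts the definition of $r$. ∎

The argument uses only convexity and the triangle inequality, so it holds in every normed space.

## 6 Single-Linkage and Random Partitioning

Single-linkage merges the two clusters with the smallest minimum pairwise distance.

**Theorem 6.1.** *The ratio of single-linkage is $\Theta(n^{-1/3})$.*

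*Proof.* Consider a merge $(A,B)$ at distance $h$ with $\theta\le\frac18$. Each side is connected by steps of length at most $h$. Take $z$ and $r$ from Lemma 2.1, and let $X$ be a side with $d(z,\rho(X))=r$.

Let $k\le4\theta|X|$ be the number of points of $X$ farther than $r$ from $z$. By connectivity, they are all within $r+kh$ of $z$. Thus $r\le4\theta r+k^2h/|X|$, which gives $r\le32\theta^2nh$.

At least a quarter of the separated pairs have both points within $r$ of $z$. Each such pair earns at least $h/(2r)$. So $\theta\ge1/(256\theta^2n)$. It follows that every merge has $\theta\ge n^{-1/3}/8$.

For the matching example, let $k=\lceil n^{2/3}\rceil$. Take the path $0,e_0,2e_0,\dots,ke_0$ and the points $2e_i$ for $1\le i<n-k$, where the $e_i$ are orthonormal. Single-linkage first forms the path, and then adds the other points one at a time.

The centroid of the growing cluster has $e_0$-coordinate at least $k^2/(2n)$. A pair of points off the path therefore earns at most $6n/k^2$. The total revenue is $O(kn+n^3/k^2)=O(n^{5/3})$. ∎

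Random assigns the points of a cluster to the two sides by independent fair coins, repeating if a side is empty.

**Theorem 6.2.** *The ratio of Random is $\Theta(\log n/n)$.*

*Proof.* Let $\Lambda$ be the sum of $|S|$ over all splits $S\to(A,B)$. This is the sum of the leaf depths, so $\Lambda\ge n\log_2n$. A leaf has depth greater than $k$ with probability at most $n2^{-k}$, so $\mathbb E[\Lambda]=O(n\log n)$.

Consider any split of a cluster $S$ whose points do not all coincide. Let $(i^*,j^*)$ be the farthest separated pair, at distance $L$. Every $\delta(i,j)$ is at most $2L$. Summing $L\le d(i^*,j)+d(j,i)+d(i,j^*)$ over $A\times B$ gives
$$|A||B|L\le(|S|+1)\sum_{i\in A,\,j\in B}d(i,j).$$
Hence $rev(A,B)\ge|A||B|/(2|S|+2)$, which also holds for coincident points. Since $\mathbb E[|A||B|]\ge|S|(|S|-1)/4$, a random split earns at least $|S|/24$ in expectation. The total is $\Omega(n\log n)$.

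For the matching example, take the points $M,M^2,\dots,M^n$ on a line, with $M=2n^2$. If $M^k$ is the largest point of $S$, the centroid of its side is at least $M^k/n$. A separated pair not containing $M^k$ has $d\le M^{k-1}$ and $\delta\ge nM^{k-1}$, so it earns at most $1/n$. The revenue of the tree is at most $\Lambda+n$. ∎

## 7 Conclusion

This paper determines the worst-case exponent of four standard algorithms for the Hierarchical-Revenue objective. The guarantee for bisecting $k$-means depends on how its splits are found. With $k$-means++ and Lloyd's algorithm, the ratio is $n^{-1/2+o(1)}$ for any number of restarts. Average-linkage achieves a constant ratio.

Several questions remain. Can the factor $2^{O(\sqrt{\log n})}$ be removed? What is the exact exponent for greedy seeding? Does Lloyd's algorithm regain a constant ratio in fixed dimension, or on randomly perturbed inputs?

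## References

- Aloise, D.; Deshpande, A.; Hansen, P.; and Popat, P. 2009. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning* 75.
- Arthur, D., and Vassilvitskii, S. 2006. How slow is the k-means method? In *SoCG*.
- Arthur, D., and Vassilvitskii, S. 2007. k-means++: The advantages of careful seeding. In *SODA*.
- Awasthi, P.; Bandeira, A. S.; Charikar, M.; Krishnaswamy, R.; Villar, S.; and Ward, R. 2015. Relax, no need to round: Integrality of clustering formulations. In *ITCS*. arXiv:1408.4045.
- Bhattacharya, A.; Eube, J.; Röglin, H.; and Schmidt, M. 2020. Noisy, greedy and not so greedy k-means++. In *ESA*. arXiv:1912.00653.
- Bhattacharya, A.; Jaiswal, R.; and Ailon, N. 2014. A tight lower bound instance for k-means++ in constant dimension. arXiv:1401.2912.
- Cohen-Addad, V.; Kanade, V.; Mallmann-Trenn, F.; and Mathieu, C. 2019. Hierarchical clustering: Objective functions and algorithms. *J. ACM* 66(4).
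- Dasgupta, S. 2016. A cost function for similarity-based hierarchical clustering. In *STOC*.
- Grunau, C.; Özüdoğru, A. A.; Rozhoň, V.; and Tětek, J. 2023. A nearly tight analysis of greedy k-means++. In *SODA*. arXiv:2207.07949.
- Moseley, B., and Wang, J. 2017. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. In *NIPS*.
- Vattani, A. 2011. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45. arXiv:0812.0382.
- Wang, Y., and Moseley, B. 2020. An objective for hierarchical clustering in Euclidean space and its connection to bisecting k-means. In *AAAI*, 6307–6314. arXiv:2008.13235.

# Appendix

## A Proving the Trap for Many Restarts

**Proof of Lemma 3.3.** Take $\eta\le N^{-2}$. Call $\{2e_i+w,\,2e_i-w\}$ *pair $i$*. The *sign* of a point is the sign of its $w$-coordinate, and the *mirror split* separates the points by sign. Consider a cluster of $2k$ points that consists of the heavy points and $h\ge m/2$ whole pairs. Note that $k\le N$.

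We use two kinds of splits.

- *Splitting off pair $i$.* The centroids are $2e_i$ and a vector of norm at most $0.01$. Points of pair $i$, other gadget points, and heavy points are at distances $1$, $3$ and about $2$ from $2e_i$. Their norms are $\sqrt5$, $\sqrt5$ and at most $2\eta$. So the split is stable, and its gain is at most $2(2.01)^2<9$.
- *The mirror split.* The centroids are reflections of each other in $w^\perp$, so the split is stable. Their $w$-coordinates have absolute value at least $h/k$. The gain is thus at least $2h^2/k\ge10$, and each pair in $Z_+\times Z_-$ earns at most $3\eta/(h/k-\eta)\le1/N$.

Now consider a run whose seeds are not both heavy. Squared distances are $4$ within a pair, at least $8$ between pairs, and about $5$ from gadget points to heavy points.

1. If one seed is heavy, the first round splits off the pair of the other seed.
2. If the seeds are gadget points of the same sign, all points outside their two pairs are tied and join the first seed. The first round splits off the pair of the second seed.
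3. If the seeds form a pair, the first round gives the mirror split.
4. Otherwise the seeds are $2e_i+w$ and $2e_j-w$ with $i\ne j$. Pairs $i$ and $j$ join their seeds, and all other points are assigned by sign. Both parts have $k$ points, with centroids
$$c+\tfrac4ke_i+\gamma w\qquad\text{and}\qquad c+\tfrac4ke_j-\gamma w,$$
where $c\perp e_i,e_j,w$ and $\gamma\ge(h-2)/k>4/k$. These centroids have equal norms. The next round therefore assigns $p$ by the sign of $\langle p,\frac4k(e_i-e_j)+2\gamma w\rangle$, which gives the mirror split.

So, in the absence of runs with two heavy seeds, the algorithm chooses the mirror split if some run has gadget seeds of opposite signs. Otherwise it removes one pair.

The first seed lies in $\Gamma$ with probability at least $m/(2N)$. All squared distances are at most $12$, so each candidate is then a gadget point of the opposite sign with probability at least $4h/(24N)\ge m/(12N)$. The probability that $m/2$ splits pass with no such run is at most
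$$\exp\Big(-\frac{tm}2\Big(\frac m{12N}\Big)^{\ell+1}\Big)\le\frac1N.$$
For small enough $\eta$, the probability that one of these runs has two heavy seeds is also at most $1/N$. ∎

## B Proving the Trap for Few Restarts

For centers $c_A$ and $c_B$, write
$$a(p)=d^2(p,c_A)-d^2(p,c_B)=2\langle p,c_B-c_A\rangle+\|c_A\|^2-\|c_B\|^2.$$
A point joins $B$ if $a(p)>0$, and joins $A$ if $a(p)<0$. All points have norm at most $\sqrt N$, and points outside the towers have norm $O(N^{1/4})$. Put $\xi=qm/N$, and note that $\xi=o(\eta)$.

**Lemma B.1.** *Let $P$ be a subset of a state whose heavy points form one or both copies. The component of $\rho(P)$ orthogonal to $u$ and $w$ has squared norm $O(\xi)$ and nonnegative $e_i$-coordinates. The component in the plane of $u$ and $w$ has norm $O(1)$, and it equals:*

1. *$-u+O(\xi)$, if $P$ contains both copies and all anchors;*
2. *$-u+\sigma(10+\eta)w+O(\xi)$, if the heavy points of $P$ form $Z_\sigma$ and its anchors are exactly those of sign $\sigma$.*

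*Proof.* We have $|P|\ge N/2$. Each $e_i$-coordinate of $\rho(P)$ therefore lies in $[0,4/\sqrt N]$, and together these contribute $O(m/N)$ to the squared norm. The $x_j$ have positive inner products, so every subsum of them has norm at most $\|X\|$. They contribute a vector of norm $o(m/N)$.

In the plane, decoys and triggers contribute $O(m)$ to the sum of $P$, and any set of anchors contributes $O(N)$. The anchors of sign $\sigma$ contribute exactly $\frac N2(-u+10\sigma w)$, and $Z_\sigma$ contributes $\frac N2\sigma\eta w$. Finally, $|P|$ is $1+O(\xi)$ times its number of heavy points. ∎

**Proof of Lemma 3.4.** Let the seeded tower be tower $i$, with height $h$. We show that after every round, the part $B$ of its seed is a subset of this tower and contains level $h$.

Initially, and inductively by Lemma B.1, $\|c_A\|=O(N^{1/4})$. Since $R^2=N^{1-o(1)}$, every point satisfies
$$a(p)=2\langle p,c_B\rangle-\|c_B\|^2+o(R^2).$$
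Also $c_B=R(\alpha e_i+\gamma(-u+10\sigma_iw))$ for some $100\le\alpha\le100^h$ and $0\le\gamma\le1$.

A point outside tower $i$ has $\langle p,c_B\rangle\le101R^2$, while $\|c_B\|^2\ge10^4R^2$. So it joins $A$. The point at level $k$ of tower $i$ satisfies
$$\big|a(p)/R^2-\alpha(2\cdot100^k-\alpha)\big|\le102.$$
It joins $B$ if $100^k\ge\alpha$, and joins $A$ if $100^k\le\alpha/4$. In particular level $h$ joins $B$, completing the induction.

Suppose the final part $B$ has $b\ge2$ points. Then $\alpha\ge100^h/b$, and its lowest level $k$ is at most $h-b+1$. Hence $100^k\le b\alpha/100^{b-1}\le\alpha/4$, contradicting stability. So $B$ is the highest point alone, and the gain is at most $(\sqrt N+O(1))^2\le2N$. ∎

**Proof of Lemma 3.5.** Let $B$ be the part of the decoy seed $y_i$. An *arc* is a set of decoys with cyclically consecutive indices.

*The first round gives an arc.* The heavy seed $z$ satisfies $|\langle p,z\rangle|\le2H^2$ for all $p$. Every point that is not a decoy has $\langle p,y_i\rangle\le1$, while $\|y_i\|^2\ge\sqrt N$. So these points join $A$. For decoys, $a(y_j)$ is a constant plus $2s^2K(j-i)$. Hence $B$ is an arc.

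*The arc grows.* Suppose $B$ is an arc of $b$ decoys. Put
$$X_B=\sum_{y_j\in B}x_j,\qquad U(j)=\langle x_j,X_B\rangle,\qquad \varphi=s^2\|X_B\|^2/b^2.$$
Then $c_B=\frac65u+sX_B/b$. By Lemma B.1, $\|c_A\|^2-\|c_B\|^2=-\frac{11}{25}-\varphi+o(1)$.

Heavy points have $\langle p,c_B-c_A\rangle=o(1)$, and tower points have $\langle p,c_B\rangle\le0\le\langle p,c_A\rangle$. All of them stay in $A$. For the remaining points,
$$a(\text{trigger})=\tfrac{33}{25}-\varphi+o(1), \tag{4}$$
$$a(y_j)=\tfrac{121}{25}-\varphi+2s^2\Big(\frac1b+\frac1{|A|}\Big)U(j)+o(1). \tag{5}$$
The error term in (5) is the same for all $j$, because $\langle x_j,X\rangle$ does not depend on $j$.

Since $U>0$, all decoys join $B$ in any round in which the triggers do. If $b=m$, then $\varphi=o(1)$, so the triggers do join.

If $b<m$, label the arc $1,\dots,b$. The identity $U(j+1)-U(j)=K(j)-K(j-b)$ and symmetry show that $U(j)$ decreases with the cyclic distance from $j$ to the midpoint of the arc. By (5), the decoys joining $B$ form an arc. Furthermore,
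$$U(0)=\sum_{k=1}^bK(k),\qquad \|X_B\|^2=b+2\sum_{k=1}^{b}(b-k)K(k).$$
Since $kK(k)\ge\frac23$ for $k\ge1$,
$$2bU(0)-\|X_B\|^2=2\sum_{k=1}^bkK(k)-b>0.$$
Thus $2s^2U(0)/b>\varphi$, and (5) gives $a(y_0)>0$. The new arc contains the old arc and $y_0$.

It follows that $B$ eventually consists of exactly the decoys and triggers.

*The bisector passes between the copies.* At this point $\|c_B\|=1$ by the choice of $\tau$, and $\|c_A\|^2=1+O(\xi)$ by Lemma B.1. Also $c_B-c_A=\frac95u+\frac35w+o(1)$ in norm. Therefore
$$a(p)=\sigma\eta\big(\tfrac65+o(1)\big)+O(\xi)\qquad\text{for }p\in Z_\sigma,$$
$$a(p)=2R\big(-\tfrac95+6\sigma+o(1)\big)\qquad\text{for an anchor }p\text{ of sign }\sigma.$$
Recall that $\xi=o(\eta)$. The next round puts $Z_+$ and the positive anchors in $B$, and puts $Z_-$ and the negative anchors in $A$.

*The copies stay apart.* Consider any partition with this property, wherever the other points lie. Lemma B.1 gives $\|c_A\|^2-\|c_B\|^2=O(\xi)$ and $c_B-c_A=20w+o(1)$. So $a(p)=\sigma\eta(40+o(1))$ on $Z_\sigma$, and $a(p)=\sigma R(400+o(1))$ on anchors of sign $\sigma$. The property therefore persists until the run ends.

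The final gain is $(1+o(1))\frac N4\cdot20^2$. A pair in $Z_+\times Z_-$ has $d\le3\eta$ and $\delta\ge9$, so it earns at most $\eta$. ∎

**Proof of Lemma 3.6.** Let $S$ be the state, and let $\Phi(x)=\sum_{p\in S}d^2(x,p)$. The ordered seed pair $(x,y)$ has probability $d^2(x,y)/(|S|\Phi(x))$, where $N\le|S|\le2N$. The highest points of the towers of height $q$ give $\Phi(x)=\Omega(mN)$ for every $x$. Hence
$$\Pr[(x,y)]=O\big(d^2(x,y)/(mN^2)\big). \tag{6}$$

1. The first seed is heavy with probability at least $\frac12$. In that case $\Phi(x)=O(mN)$, and the decoys contribute at least $m\sqrt N$ to it.

2. For a point outside the towers, its squared distances to a tower of height $h$ sum to $O(100^{2h}R^2)=O(100^{-2(q-h)}N)$. Sum (6) over the $O(N)$ such points and both orders.

3. First consider stray pairs with no tower point. Their squared distances sum to $O(N^2\eta^2)$ for two heavy points, $O(Nm)$ for a heavy point and a trigger, and $O(m^2\sqrt N)$ for two points among the decoys and triggers. By (6), their total probability is $O(H/N)$.

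   The remaining stray pairs have both seeds in towers. Here $\Phi(x)\ge NR^2$ and $d^2(x,y)\le4N$, so each pair has probability $O(H^2/N^2)$. There are at most $(qm)^2$ such pairs, with total probability $O(q^2H^4/N)$.

   The sum of these two probabilities is at most $H^5/N$ for large $N$. ∎
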